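# No More than the Sum of Its Parts: Private Gradient Descent Reduces to Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) can emulate any sample-based learner when its gradients are accurate, and it is confined to statistical queries (SQ) when the gradient error exceeds the sampling error. Differentially private SGD (DP-SGD) fits neither case: its noise is far below the sampling error, and it reuses data adaptively. We determine its learning power. For any method that releases Gaussian-noised sums over $m$ examples from a domain $Z$ with privacy budget $\mu$, an SQ algorithm reproduces the whole transcript to total variation $\delta$ with complexity $\tilde O(\log|Z|)\cdot\mathrm{poly}(m,e^{\mu^2},1/\delta)$. This bound is independent of the model size and the number of steps, and the exponential dependence on $\mu^2$ is necessary. At constant budget, DP-SGD needs $\Omega(2^{n/2})$ examples to learn $n$-bit parities, which other private algorithms learn from $O(n)$. We also give a quasi-polynomial simulation for quantized gradients with arbitrary noise.

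**Index Terms:** Differential Privacy, Gradient Descent, Statistical Queries, Quantization

## I. Introduction

DP-SGD [1] is the standard way to train a model privately. It clips each example's gradient, sums over a batch, and adds Gaussian noise. Without privacy, gradient descent is universal: on a suitable network it can emulate any efficient learner [2], [3]. It is natural to ask whether DP-SGD can likewise learn everything that is privately learnable.

Existing results leave a wide gap. Noisy sums can implement every SQ algorithm [4], [5]. General private algorithms can do more, since they learn parities [6]. Gradient descent is known to reduce to SQ when the gradient error $\rho$ dominates the sampling error $1/\sqrt b$ of a batch of size $b$ [3]. DP-SGD with noise multiplier $\sigma$, however, has $\rho\approx\sigma/b$. This lies in the intermediate range $1/b\lesssim\rho\ll1/\sqrt b$, where a noisy gradient reveals fluctuations of the batch that a population average does not. Data reuse is a second obstacle, because the examples become dependent once we condition on earlier gradients. To our knowledge, whether adaptive noisy sums are stronger than SQ has remained open.

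In this paper, we show that they are not. On $n$-bit examples, noisy sums with budget $\mu^2=O(\log n)$ learn only SQ-learnable problems, whatever the architecture, optimizer, batch size or number of epochs. Every budget $\mu^2=\omega(\log n)$ allows strictly more. For parities we determine the sample complexity of symmetric protocols, such as DP-SGD with Poisson sampling, up to a factor $O(\sqrt n)$.

The main tool is a *noise-splitting test*. We write the Gaussian noise as a sum of five independent shares. One share hides a single example, and a second serves as an observable substitute for the first. Reverse hypercontractivity makes the substitution valid in every dimension and under arbitrary adaptivity.

## II. Related Work

Abbe and Sandon [2] proved universality of SGD, together with lower bounds for noisy descent on fresh samples or population gradients. Abbe et al. [3] studied entrywise clipping with adversarial rounding. They obtained PAC power for $b\rho<1/8$ and SQ power for $b\rho^2=\omega(\log n)$. Their full-batch SQ simulation also requires the rounding error to exceed the sampling error. Barzilai and Shamir [7] prove limitations of SGD for multi-index models outside the SQ framework. We treat the intermediate range for the Euclidean clipping and random noise of private training.

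In privacy, Kasiviswanathan et al. [6] showed that the local model is equivalent to SQ. The closest lower bounds to ours are those of Cheu and Ullman [8] and Nissim and Yan [9]. They prove $2^{n/2}$-type bounds for parity problems in the pan-private and robust shuffle models, where each example participates once. Such bounds do not automatically survive repeated participation: two rounds of shuffling can already implement any central mechanism [10]. Our results allow unlimited reuse and give a full simulation in addition to lower bounds.

We use several known techniques. Replacing examples one at a time by draws from a reference distribution follows [8]. Turning distinguishing queries into an SQ algorithm by multiplicative weights follows [11], [12]. Splitting Gaussian randomness appears in data fission [13], and reverse hypercontractivity is due to Borell [14]. Our treatment of quantized gradients truncates a likelihood ratio, as in the low-degree method [15].

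## III. Problem Formulation

Let $z_1,\dots,z_m$ be independent draws from an unknown distribution $D$ on a finite set $Z$.

**Definition 1 (Noisy-sum protocol).** The protocol starts with public coins $Y_0$. In round $t=1,\dots,T$ it releases

$$Y_t=\sum_{i=1}^m\beta_{t,i}\,g_t^{(i)}(z_i,\omega_i,Y_{<t})+\xi_t,\qquad \xi_t\sim N(0,I_d),\tag{1}$$

where $Y_{<t}=(Y_0,\dots,Y_{t-1})$. The $\omega_i$ are identically distributed private seeds, and the $\beta_{t,i}\sim\mathrm{Bernoulli}(q)$ are private sampling bits. The data, coins, seeds, bits and noise vectors are mutually independent.

We call the sequence of measurable functions $(g_t^{(i)})_t$ the *rule* of example $i$, and let $k\le m$ be the number of distinct rules. The law of the transcript $Y=(Y_0,\dots,Y_T)$ is $P_D$. The learner may output any randomized function of $Y$.

**Assumption 1 (Privacy budget).** For every $i,z,\omega$ and transcript $y$,

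$$q^2\sum_{t=1}^T\|g_t^{(i)}(z,\omega,y_{<t})\|_2^2\le\mu^2 .$$

If $q<1$, we also require $\|g_t^{(i)}\|_2\le1$.

This covers the following methods.

- DP-SGD with Poisson sampling and noise multiplier $\sigma\ge1$ has $k=1$ and $\mu=q\sqrt T/\sigma$. This is the amplified budget in the accounting of [1].
- Full, fixed or shuffled batches correspond to $q=1$, with any shuffle included in $Y_0$. Assumption 1 is then the individual Gaussian budget of [16]. It also covers correlated noise from a lower-triangular matrix factorization [17].
- Momentum and adaptive step sizes are functions of $Y_{<t}$. Dropout and stochastic rounding of individual gradients use the seeds.

The extra condition for $q<1$ cannot be dropped. With the one-hot rule $g(z)=4\sqrt n\,e_z$ and $q=\mu/(4\sqrt n)$, a single round reveals the sampled $n$-bit examples with high probability.

**Definition 2 (SQ simulation).** An SQ algorithm adaptively submits functions $\phi:Z\to[0,1]$ and receives numbers within a tolerance $\tau$ of $\mathbb E_D\phi$. The oracle may choose its answers from $D$ and the interaction so far. The algorithm *$\delta$-simulates* a protocol if, for every $D$ and every oracle, its output law is within total variation (TV) distance $\delta$ of $P_D$.

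As in the usual SQ lower bounds, we count queries and inverse tolerance, and do not count running time.

## IV. Simulation by Noise Splitting

Fix a known reference distribution $D_0$ and write $\Delta(\phi)=\mathbb E_D\phi-\mathbb E_{D_0}\phi$. We seek a random query, generated from $D_0$ alone, that distinguishes $D$ from $D_0$ whenever the protocol does.

### A. The noise-splitting test

**Step 1: Synthetic Run.** Run the protocol on $m$ examples from $D_0$. Generate each $\xi_t$ as the sum of five independent $N(0,I_d/5)$ shares. Record the transcript $Y$ and the first shares $B=(B_1,\dots,B_T)$.

**Step 2: Likelihood Ratio.** For a rule $a$, a transcript $y$ and $c=(c_1,\dots,c_T)$, define

$$W_a(z;y,c)=\mathbb E_\omega\prod_{t=1}^T\Big[1-q+q\exp\Big(5\langle g_t,c_t\rangle-\tfrac52\|g_t\|^2\Big)\Big],\tag{2}$$

where $g_t=g_t(z,\omega,y_{<t})$ follows rule $a$. Choose $a$ uniformly among the $k$ rules and set $W(z)=W_a(z;Y,B)$. This measures the evidence that an extra example $z$ is hidden in the share $B$.

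**Step 3: Truncation.** Output the query $\phi=\min\{W,R\}/R$, with $R$ as in Lemma 2.

### B. Distinguishing power of the test

The privacy budget enters the analysis only through the moments of $W$.

**Proposition 1 (Moments of the test).** *Under Assumption 1, every $z\in Z$ satisfies*

$$\mathbb EW(z)=1,\qquad \mathbb EW(z)^j\le e^{\theta_j\mu^2}\quad(j=2,3),$$

*where $(\theta_2,\theta_3)=(5,15)$ if $q=1$ and $(\theta_2,\theta_3)=(e^5,e^{15})$ otherwise.*

Appendix A gives the proof. Conditioned on the total noise, two shares have correlation $-1/4$. The next lemma shows that one can then stand in for the other.

**Lemma 1 (Substituting a share).** *Let $B,C$ be jointly Gaussian vectors with a common mean, $\mathrm{Cov}(B)=\mathrm{Cov}(C)=s^2I$ and $\mathrm{Cov}(B,C)=-s^2I/4$, where $s>0$. For measurable $f\ge0$, put $M(C)=\mathbb E[f(B)^2\mid C]$. Then for every $\gamma>0$,*

$$\mathbb E\big[f(C)\,\mathbf 1\{M(C)\le\gamma^2\}\big]\le6\gamma .$$

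This gives our central inequality.

**Theorem 1 (Comparison of transcripts).** *For every noisy-sum protocol and all $D,D_0$,*

$$\mathrm{TV}(P_D,P_{D_0})\le7\big(k\,m^2\,\mathbb E[\Delta(W)^2]\big)^{1/3}.\tag{3}$$

*The law of $W$ does not depend on $D$.*

The proofs are in Appendices B and C.

**Remark 1.** A direct hybrid argument produces tests from runs in which many examples already come from $D$. An SQ algorithm cannot generate those runs. We instead restrict all hybrids to one event, determined by the transcript and four of the five shares, and bound the probability of its complement under $D_0$ only. The additive form of (1) is essential: it makes the likelihood ratio of one example a function of the transcript and the remaining share alone.

Call a family of query distributions, one for each $D_0$, a *$(\lambda,\delta)$-separator* if for all $D,D_0$,

$$\mathrm{TV}(P_D,P_{D_0})>\delta\quad\Longrightarrow\quad\Pr_\phi\big[|\Delta(\phi)|>\lambda\big]\ge\lambda^2 .$$

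**Lemma 2 (Separator for noisy sums).** *Suppose Assumption 1 holds and $\delta\in(0,1)$. Put $K=e^{\theta_3\mu^2}$, $\alpha^2=\delta^3/(343km^2)$ and $R=16K/\alpha^2$. Then Steps 1–3 form a $(\lambda,\delta)$-separator with $\lambda=\alpha^3/(48K)$.*

See Appendix D for the proof.

### C. Quantized gradients with arbitrary noise

Federated systems often process quantized gradients coordinate by coordinate with discrete noise [18]–[20]. A different test handles this setting.

**Definition 3 (Quantized protocol).** Fix an alphabet of size $A$ containing a symbol $0$. The protocol starts with public coins $Y_0$. In round $t=1,\dots,N$, the history $Y_{<t}$ determines a map $\psi_t$ from $Z$ to the alphabet and a randomized mechanism $\mathcal M_t$. Using fresh randomness, the protocol releases

$$Y_t\sim\mathcal M_t(\psi_t(z_1),\dots,\psi_t(z_m)).$$

Let $\kappa_t(x)$ be the maximum of $\chi^2\big(\mathcal M_t(\dots,x,\dots)\,\|\,\mathcal M_t(\dots,0,\dots)\big)$ over the position of $x$ and the other symbols. The protocol has budget $\mu$ if $\sum_t\kappa_t(\psi_t(z))\le\mu^2$ for every $z$ and every transcript.

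One round corresponds to one coordinate of one gradient step, and $\ln(1+\kappa_t)$ is its Rényi privacy cost of order two. The mechanism need not compute a sum. It may, for example, be a private median or majority vote.

**Lemma 3 (Separator for quantized protocols).** *For $\delta\in(0,1)$, put*

$$r=\lceil\log_2(8me^{2\mu^2}/\delta)\rceil,\qquad\Gamma=(1+NA(1+\mu))^r .$$

*Every quantized protocol with budget $\mu$ has a $(\lambda,\delta)$-separator with $\lambda=\delta/(4m\Gamma)$.*

See Appendix E for the proof.

### D. Algorithm Description

Algorithm 1 adjusts $D_0$ until the separator finds no discrepancy. It then runs the protocol on synthetic data.

> **Algorithm 1: SQ simulation of a private protocol**
>
> **Input:** a protocol and a $(\lambda,\delta)$-separator.
>
> 1. Let $D_0$ be uniform on $Z$. Set $U=\lfloor2\lambda^{-2}\ln|Z|\rfloor+1$ and $J=\lceil\lambda^{-2}\ln(U/\delta)\rceil$.
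> 2. Draw $J$ independent queries from the separator at $D_0$. Submit each with tolerance $\lambda/4$.
> 3. If some query $\phi$ has an answer $v$ with $|v-\mathbb E_{D_0}\phi|>3\lambda/4$, let $\varsigma=\mathrm{sign}(v-\mathbb E_{D_0}\phi)$. Multiply $D_0(z)$ by $e^{2\lambda\varsigma\phi(z)}$, normalize, and return to line 2.
> 4. Otherwise, run the protocol on $m$ fresh examples from $D_0$ and output the transcript.

### E. Performance Analysis

**Theorem 2 (Guarantees of Algorithm 1).** *Algorithm 1 makes at most $UJ$ queries of tolerance $\lambda/4$ and $2\delta$-simulates the protocol. The parameter $\lambda$ can be chosen as follows.*

***Noisy sums:*** *under Assumption 1, $1/\lambda=\mathrm{poly}(m,e^{\mu^2},1/\delta)$, independently of $T$ and $d$.*

***Quantized protocols:*** *with budget $\mu$, $1/\lambda=(2NA(1+\mu))^{O(\mu^2+\log(2m/\delta))}$.*

The proof is in Appendix F.

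- **Lower bounds.** Every superpolynomial SQ lower bound transfers to noisy sums with $\mu^2=O(\log n)$. It becomes a lower bound on the number of *examples*, so a larger model or a longer run cannot overcome it.
- **Trust.** SQ algorithms can be run with local privacy [6]. At these budgets, a trusted aggregator that only releases Gaussian-noised sums therefore saves at most a polynomial number of examples over the local model.
- **Scope.** The budget applies to the entire transcript. It takes no credit for hiding iterates or for secret shuffling. Algorithm 1 maintains a distribution on $Z$, and we do not claim that it runs in polynomial time.

## V. Applications

Let $Z=\{0,1\}^n\times\{0,1\}$. For $s\in\{0,1\}^n$, let $D_s$ have uniform $x$ and label $\langle s,x\rangle\bmod2$. A protocol *learns parities* if, for every $s$, it outputs a classifier with error at most $1/4$ on $D_s$ with probability at least $2/3$.

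**Theorem 3 (Sample complexity of parities).** *Let $n\ge5$ and $\mu>0$, and consider noisy-sum protocols satisfying Assumption 1.*

***Lower bound:*** *every protocol that learns parities has*

$$m\sqrt k\ \ge\ \frac{2^{n/2}}{53\sqrt{e^{\theta_2\mu^2}-1}} .$$

***Upper bound:*** *one round with $k=q=1$ learns parities from $m=O(n+\sqrt n\,2^{n/2}/\mu)$ examples.*

***Large budget:*** *if $\mu^2\ge16n$, a protocol with $m=T=n+3$ and $d=O(n)$ learns parities.*

Table I compares these bounds with unrestricted private learning.

**Table I. Examples needed to learn $n$-bit parities.**

| Method | Privacy budget | Examples |
|---|---|---|
| Central privacy, polynomial time [6] | $\varepsilon\le1$ | $O(n/\varepsilon)$ |
| Noisy sums, $k=1$ (includes Poisson DP-SGD) | $\mu\le1$ | $\Omega(2^{n/2}/\mu)$ and $O(\sqrt n\,2^{n/2}/\mu)$ |
| Noisy sums, any $k$ | $\mu^2=o(n)$ | at least $2^{n/3-o(n)}$ |
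| Noisy sums, any $k$ | $\mu^2\ge16n$ | $O(n)$ |

A *learning problem* is a sequence of families of distributions on $Z$. It is *learnable* in a model if, for all large $n$, every inverse-polynomial expected error is attainable with polynomial resources. The resource is the number of examples for protocols and for PAC learning, and the number of queries and the inverse tolerance for SQ.

**Corollary 1 (Sharp threshold).** *The class of problems learnable by noisy-sum protocols with budget $\mu=\mu(n)$*

1. *equals SQ if $1/\mathrm{poly}(n)\le\mu^2=O(\log n)$;*
2. *strictly contains SQ if $\mu^2=\omega(\log n)$;*
3. *differs from PAC if $\mu^2=o(n)$, and equals PAC if $\mu^2\ge16n$.*

Both results are proved in Appendix G. The proof of part 2 also shows that no simulation can avoid a factor $e^{\Omega(\mu^2)}$.

## VI. Conclusion

Up to polynomial factors, private training with Gaussian-noised sums has the power of statistical queries for budgets $\mu^2=O(\log n)$, and this range cannot be enlarged. The universality of SGD thus does not carry over to DP-SGD, which can need exponentially more data than other private learners. We leave open whether the simulation can be made computationally efficient, and whether the overhead for general quantized protocols can be made polynomial.

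## Appendix

### A. Proof of Proposition 1

Fix $z$, the rule $a$ and the seed value $\omega$ in (2). Let $X_t$ be the $t$-th factor of the product, evaluated at $(Y,B)$. Let $\mathcal F_t$ be generated by $Y_0$, the synthetic examples with their seeds and bits, the other four shares in all rounds, and $B_1,\dots,B_t$. Then $g_t=g_t(z,\omega,Y_{<t})$ is $\mathcal F_{t-1}$-measurable, while $B_t\sim N(0,I/5)$ is independent of $\mathcal F_{t-1}$.

Put $w=e^{5\|g_t\|^2}$. The exponential in $X_t$ has first three conditional moments $1,w,w^3$. Hence

$$\mathbb E[X_t\mid\mathcal F_{t-1}]=1,\qquad \mathbb E[X_t^2\mid\mathcal F_{t-1}]=1+q^2(w-1),$$

$$\mathbb E[X_t^3\mid\mathcal F_{t-1}]=1+3q^2(w-1)+q^3(w^3-3w+2)\le1+q^2(w^3-1).$$

The inequality uses $w^3-3w+2=(w-1)^2(w+2)\ge0$. For $j=2,3$ we obtain

$$\mathbb E[X_t^j\mid\mathcal F_{t-1}]\le\exp(\theta_jq^2\|g_t\|^2).$$

This is immediate for $q=1$. For $q<1$, use $\|g_t\|\le1$ and the bound $e^{cx}-1\le e^cx$ for $c>0$ and $x\in[0,1]$.

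Thus $\prod_{u\le t}X_u^j\exp(-\theta_jq^2\|g_u\|^2)$ is a nonnegative supermartingale starting at $1$. By Assumption 1, $\mathbb E\prod_tX_t^j\le e^{\theta_j\mu^2}$. Also $\mathbb E\prod_tX_t=1$. Averaging over $\omega$, with Jensen's inequality for $j=2,3$, and then over $a$ proves the claim. ∎

### B. Proof of Lemma 1

We use Gaussian reverse hypercontractivity in the following form [14], [21]. If $X,X'$ are jointly Gaussian standard vectors with $\mathrm{Cov}(X,X')=\varrho I$ and $0\le\varrho<1$, then for measurable sets $E,E'$,

$$\Pr[X\in E,\ X'\in E']\ge\big(\Pr[X\in E]\Pr[X'\in E']\big)^{1/(1-\varrho)}.\tag{4}$$

Fix $u>0$. Let $E=\{c:f(c)>u,\ M(c)\le\gamma^2\}$ and $\pi=\Pr[C\in E]=\Pr[B\in E]$. After centering and scaling, $-B$ and $C$ satisfy the hypothesis of (4) with $\varrho=1/4$. Therefore

$$\Pr[B\in E,\ C\in E]\ge\pi^{8/3}.$$

For $c\in E$, Markov's inequality gives

$$\Pr[B\in E\mid C=c]\le\Pr[f(B)>u\mid C=c]\le\gamma^2/u^2 .$$

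So $\pi^{8/3}\le\pi\gamma^2/u^2$, which implies $\pi\le(\gamma/u)^{6/5}$. Integrating over $u$,

$$\mathbb E\big[f(C)\mathbf 1\{M(C)\le\gamma^2\}\big]\le\int_0^\infty\min\{1,(\gamma/u)^{6/5}\}\,du=6\gamma.\qquad∎$$

### C. Proof of Theorem 1

Generate the noise of every run from five shares. Let $B$ and $C$ be the sequences of first and fifth shares, and let $V$ be the sum of the first four. Then $\xi=V+C$, the vector $C$ is independent of $(B,V)$, and

$$B\mid(V,C)\ \sim\ N\big(V/4,\ \tfrac3{20}I\big).\tag{5}$$

Define

$$F_a(y,c)=\Delta\big(W_a(\cdot\,;y,c)\big),\qquad f(y,c)=\max_a|F_a(y,c)|,$$

$$M(y,v)=\mathbb E_{G\sim N(0,3I/20)}\,f(y,v/4+G)^2 .$$

For $\gamma>0$, let $\mathcal G$ be the event $\{M(Y,V)\le\gamma^2\}$.

Let $H_j$ be the run with $z_1,\dots,z_j\sim D$ and the remaining examples from $D_0$. Let $Q_j$ be the same run with example $j$ removed from (1).

**Step 1: Change of measure.** Let $X$ consist of $Y_0$, $V$, and the values, seeds and bits of all examples other than $j$. It has the same law under $H_{j-1}$, $H_j$ and $Q_j$. Define $y(X,c)$ recursively by $y_0=Y_0$ and

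$$y_t=\sum_{i\ne j}\beta_{t,i}\,g_t^{(i)}(z_i,\omega_i,y_{<t})+V_t+c_t .$$

Under $Q_j$, the transcript is $y(X,C)$. If example $j$ is present with value $z$, the transcript is $y(X,\tilde C)$, where

$$\tilde C_t=C_t+\beta_{t,j}\,g_t^{(j)}(z,\omega_j,Y_{<t}).$$

Given $X$, $\omega_j$ and $\tilde C_{<t}$, the vector $g_t=g_t^{(j)}(z,\omega_j,Y_{<t})$ is determined, and $\tilde C_t$ has law $(1-q)N(0,I/5)+qN(g_t,I/5)$. Its density with respect to $N(0,I/5)$ is the $t$-th factor of (2).

Multiply over $t$ and average over $\omega_j$. The density of $(X,\tilde C)$ with respect to the law of $(X,C)$ is then $W_a(z;y(X,c),c)$, where $a$ is the rule of example $j$. Now average $z$ over $D$ and over $D_0$. For every event $\mathcal E$ determined by $(Y,V)$,

$$H_j(\mathcal E)-H_{j-1}(\mathcal E)=\mathbb E_{Q_j}\big[\mathbf 1_{\mathcal E}\,F_a(Y,C)\big].\tag{6}$$

**Step 2: One hybrid step.** Under $Q_j$, condition on $Y_0$, on the other examples with their seeds and bits, and on the total noise $\xi$. This fixes $Y$.

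The pair $(B,C)$ is now Gaussian with common mean $\xi/5$, covariances $\frac4{25}I$ and cross-covariance $-\frac1{25}I$. Conditioning further on $C$ fixes $V=\xi-C$, so by (5) the conditional expectation of $f(Y,B)^2$ is $M(Y,V)$. Apply Lemma 1 to $f(Y,\cdot)$ and remove the conditioning:

$$\mathbb E_{Q_j}\big[f(Y,C)\,\mathbf 1_{\mathcal G}\big]\le6\gamma .$$

Let $\mathcal S$ be any event determined by $Y$. Taking $\mathcal E=\mathcal S\cap\mathcal G$ in (6) gives

$$|H_j(\mathcal S\cap\mathcal G)-H_{j-1}(\mathcal S\cap\mathcal G)|\le6\gamma.\tag{7}$$

**Step 3: The reference run.** Under $H_0$, the transcript depends on the shares only through $V+C$. So (5) also gives the law of $B$ conditional on $(Y,V)$, and

$$\mathbb E_{H_0}M(Y,V)=\mathbb E_{H_0}f(Y,B)^2\le\sum_a\mathbb E_{H_0}F_a(Y,B)^2=k\,\mathbb E[\Delta(W)^2]=:\eta .$$

By Markov's inequality, $H_0(\mathcal G^c)\le\eta/\gamma^2$. Summing (7) over $j$,

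$$H_0(\mathcal S)\le H_0(\mathcal S\cap\mathcal G)+\eta/\gamma^2\le H_m(\mathcal S)+6m\gamma+\eta/\gamma^2 .$$

Take the supremum over $\mathcal S$ and set $\gamma=(\eta/m)^{1/3}$ to obtain (3). If $\eta=0$, let $\gamma\downarrow0$. If $\eta=\infty$, there is nothing to prove. ∎

### D. Proof of Lemma 2

Norms in this proof are over the randomness of the test. If $\mathrm{TV}(P_D,P_{D_0})>\delta$, Theorem 1 gives $\|\Delta(W)\|_2>\alpha$. By Proposition 1, for each $z$,

$$\mathbb E(W(z)-R)_+^2\le\mathbb EW(z)^3/R\le\alpha^2/16 .$$

Since $\sum_z|D(z)-D_0(z)|\le2$, Minkowski's inequality gives $\|\Delta((W-R)_+)\|_2\le\alpha/2$. Hence $\|\Delta(\phi)\|_2\ge\alpha/(2R)=3\lambda/2$. As $|\Delta(\phi)|\le1$,

$$\tfrac94\lambda^2\le\mathbb E\,\Delta(\phi)^2\le\lambda^2+\Pr[|\Delta(\phi)|>\lambda].\qquad∎$$

### E. Proof of Lemma 3

A *conjunction* of a transcript is the indicator of a set $\{z:\psi_t(z)=x_t\text{ for all }t\in S\}$ with $|S|\le r$. There are at most $(1+NA)^r\le\Gamma$ conjunctions. The separator draws $Y\sim P_{D_0}$ and outputs one of its conjunctions uniformly at random. Let $\mathcal G$ be the event that every conjunction $\phi$ of $Y$ has $|\Delta(\phi)|\le\lambda$.

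Define $H_j$ as in Appendix C, and let $Q_j$ be the run in which example $j$ always reports $0$. For $x$ in the range of $\psi_t$, let $1+u_t(x)$ be the likelihood ratio of $Y_t$ when example $j$ reports $x$ instead of $0$. Under $Q_j$, given the other examples and $Y_{<t}$, the variable $u_t(x)$ has mean zero and second moment at most $\kappa_t(x)\le\mu^2$.

The run with $z_j=z$ has density with respect to $Q_j$ equal to

$$\prod_t\big(1+u_t(\psi_t(z))\big)=\sum_{l\ge0}e_l(z),\qquad e_l(z)=\sum_{|S|=l}\prod_{t\in S}u_t(\psi_t(z)).$$

**Step 1: High degrees.** For complex $\zeta$ with $|\zeta|=2$, the conditional expectation of $|1+\zeta u_t(\psi_t(z))|^2$ is at most $e^{4\kappa_t(\psi_t(z))}$. The supermartingale argument of Appendix A gives

$$\mathbb E\Big|\sum_l\zeta^le_l(z)\Big|^2\le e^{4\mu^2}.$$

Averaging over the circle $|\zeta|=2$ yields $\sum_l4^l\,\mathbb E\,e_l(z)^2\le e^{4\mu^2}$. Thus $\mathbb E|e_l(z)|\le e^{2\mu^2}2^{-l}$, and

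$$\mathbb E\Big|\Delta\Big(\sum_{l>r}e_l\Big)\Big|\le2e^{2\mu^2}2^{-r}\le\frac\delta{4m}.$$

**Step 2: Low degrees.** Expand each product over the possible values of $(\psi_t(z))_{t\in S}$. On $\mathcal G$,

$$\Big|\Delta\Big(\sum_{l\le r}e_l\Big)\Big|\le\lambda\sum_{|S|\le r}\prod_{t\in S}\ \sum_{x\in\psi_t(Z)}|u_t(x)| .$$

Each inner sum has conditional expectation at most $A\mu$. By iterated conditioning, the right side has expectation at most $\lambda(1+NA\mu)^r\le\delta/(4m)$.

**Step 3: Hybrids.** For any transcript event $\mathcal S$, Steps 1 and 2 give

$$|H_j(\mathcal S\cap\mathcal G)-H_{j-1}(\mathcal S\cap\mathcal G)|\le\delta/(2m).$$

Summing as in Appendix C, $\mathrm{TV}(P_D,P_{D_0})\le P_{D_0}(\mathcal G^c)+\delta/2$. If the left side exceeds $\delta$, then $P_{D_0}(\mathcal G^c)>\delta/2$. The random conjunction then has $|\Delta(\phi)|>\lambda$ with probability at least $\delta/(2\Gamma)\ge\lambda^2$. ∎

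### F. Proof of Theorem 2

Whenever line 3 makes an update, $\varsigma\Delta(\phi)>\lambda/2$. By Hoeffding's lemma, the update lowers $\mathrm{KL}(D\|D_0)$ by

$$2\lambda\varsigma\,\mathbb E_D\phi-\ln\mathbb E_{D_0}e^{2\lambda\varsigma\phi}\ \ge\ 2\lambda\varsigma\Delta(\phi)-\lambda^2/2\ >\ \lambda^2/2 .$$

The divergence is nonnegative and initially at most $\ln|Z|$. So line 2 is executed at most $U$ times.

Consider an execution of line 2 at which $\mathrm{TV}(P_D,P_{D_0})>\delta$. Conditional on the past, the probability that none of its queries has $|\Delta(\phi)|>\lambda$ is at most $(1-\lambda^2)^J\le\delta/U$. Any such query forces an update, whatever valid answer the oracle gives.

Hence the final $D_0$ satisfies $\mathrm{TV}(P_D,P_{D_0})\le\delta$ except with probability $\delta$. Line 4 uses fresh randomness, so the output law is within $2\delta$ of $P_D$. Lemmas 2 and 3 give the stated values of $\lambda$, using $k\le m$. ∎

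### G. Proofs of Theorem 3 and Corollary 1

**Lower bound.** Let $D_0$ be uniform on $Z$, and put $\chi_s(x,\ell)=(-1)^{\ell+\langle s,x\rangle}$. These functions are orthonormal with mean zero under $D_0$, and $D_s=(1+\chi_s)D_0$. For $D=D_s$ we therefore have $\Delta(W)=\mathbb E_{D_0}[\chi_s(W-1)]$.

The law of $W$ does not depend on $s$. Bessel's inequality and Proposition 1 give, for uniform $s$,

$$\mathbb E_s\mathbb E\,\Delta(W)^2\le2^{-n}\,\mathbb E\,\mathbb E_{D_0}(W-1)^2\le2^{-n}(e^{\theta_2\mu^2}-1).$$

By Parseval's identity, a fixed classifier has error at most $1/4$ for at most four values of $s$. Under $P_{D_0}$ the output is independent of $s$, so it succeeds with probability at most $4\cdot2^{-n}\le1/8$. A protocol that learns parities must then have $\mathbb E_s\mathrm{TV}(P_{D_s},P_{D_0})\ge1/2$. By Theorem 1 and concavity of the cube root,

$$\tfrac12\le7\big(km^22^{-n}(e^{\theta_2\mu^2}-1)\big)^{1/3}.$$

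The bound follows because $14^3<53^2$.

**Upper bound.** Use the rule $g(z)=\mu2^{-n/2}(\chi_{s'}(z))_{s'}$, which has norm $\mu$, and output the parity with the largest released coordinate. The true parity has $\sum_i\chi_s(z_i)=m$. All other such sums are at most $m/2$, except with probability $2^ne^{-m/8}$. All noise coordinates are smaller than $\mu m2^{-n/2}/4$ in absolute value, except with probability $2^{n+1}\exp(-\mu^2m^22^{-n}/32)$. For the stated $m$, both events hold with probability at least $2/3$, and then the output is correct.

**Large budget.** By the Gilbert–Varshamov bound, there are unit vectors $(v_z)_{z\in Z}$ in dimension $O(n)$ with pairwise distances at least $1$. Take $q=1$, and let example $i$ contribute $\mu v_{z_i}$ in round $i$ and zero otherwise. Nearest-neighbor decoding recovers all examples except with probability

$$m\,2^{n+1}e^{-\mu^2/8}\le m\,2^{n+1}e^{-2n}.\tag{8}$$

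For $m=n+3$ and $n\ge5$, this is below $1/8$. The inputs fail to span $\mathbb F_2^n$ with probability at most $2^{n-m}=1/8$. Otherwise Gaussian elimination finds $s$. This proves Theorem 3.

**Corollary 1, part 1.** Theorem 2 gives the inclusion in SQ. The reverse inclusion is the argument of [5]. To answer $Q$ queries with tolerance $\tau$, assign each query $\phi$ a fresh group of $b$ examples that contribute $\mu\phi(z)$, and divide the released sum by $\mu b$. By Hoeffding's inequality and the Gaussian tail bound, all answers are valid with probability $1-\delta$ for

$$b=O\big(\tau^{-2}\log(2Q/\delta)+(\mu\tau)^{-1}\sqrt{\log(2Q/\delta)}\big).$$

**Part 2.** The same argument shows that SQ is contained in the class. Apply the large-budget protocol to parities on the first $n'=\min\{n,\lfloor\mu^2/16\rfloor\}$ bits, using $2n'$ examples. Its failure probability is $2^{-\Omega(n')}=n^{-\omega(1)}$. Any SQ learner for these parities needs $2^{\Omega(n')}$ queries or inverse tolerance $2^{\Omega(n')}$ [4], [22], which is superpolynomial.

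**Part 3.** If $\mu^2=o(n)$, the lower bound with $k\le m$ gives $m\ge2^{n/3-o(n)}$, although parities are PAC learnable. If $\mu^2\ge16n$, then (8) recovers any sample of polynomial size with negligible failure probability, and any PAC learner can be run on it. Conversely, every protocol is a sample-based learner. ∎
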